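# The Quantum Query Complexity of Motif Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many quantum queries are needed to cluster a graph by a motif with $r$ edges. For every such motif, with any set of anchor nodes, $\tilde O(nd^{r/(r+1)})$ adjacency list queries suffice on graphs with $n$ vertices and maximum degree $d$. For every $r\ge3$ we prove a matching lower bound for cycle motifs when $d\le n^{1/r}$, even if only a crude approximation of the best partition is required. In this range triangle clustering has quantum query complexity $\tilde\Theta(nd^{3/4})$, against $\Theta(nd)$ classically. For induced motifs and sorted lists, we show that every motif has an exponent below one, and that these exponents approach one. The upper bound rests on a general theorem: given any family of conditions that each involve $r$ of $N$ input symbols, all $t$ conditions that hold can be listed with $O(N^{r/(r+1)}t^{1/(r+1)})$ queries.

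## 1 Introduction

Communities in a network are often easier to see through small recurring patterns than through single edges. Benson, Gleich and Leskovec [BGL16] turned this observation into *motif clustering*. One fixes a small graph $M$, the motif, and looks for a partition of the network that separates few occurrences of $M$.

Cade, Labib and Niesen [CLN23] gave three quantum algorithms for this task, based on Grover search and quantum counting. They improve on the classical method of enumerating all occurrences. In the worst case, however, each of their bounds is at least the size $nd$ of the input, and the same is true of the later algorithms discussed in Section 4.2. For clustering by edges the situation is much better: Apers and de Wolf [AdW22] need only $\tilde O(n\sqrt d)$ queries. This leaves a basic question open. Can a quantum computer cluster by a motif without reading the graph, and if so, how much of the graph does it need?

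As an example, take a transaction network and let $M$ be a ring of $r$ accounts that pass money around. A search for a ring through one account has $d^{r-1}$ candidates. Running Grover search from every account costs $nd^{(r-1)/2}$ queries, which saves nothing even for triangles. On the other hand, the searches of different accounts inspect the same transactions, so one might hope to share the work.

In this paper we determine how much can be shared. The complexity of the example is $\tilde\Theta(nd^{r/(r+1)})$ in sparse networks, and no motif with $r$ edges is harder. So every motif can be clustered with sublinearly many queries, but the quadratic saving in $d$ available for edges is already impossible for triangles.

Our bounds concern queries. The lower bounds also apply to run-time, but we make no run-time claim for the algorithm.

**Organisation.** Sections 2 and 3 fix the model and define motif clustering. Section 4 states the results and compares them with earlier work. We prove the upper bounds in Section 5 and the quantum lower bounds in Section 6. The appendices contain a sampling lemma, a padding construction and the classical lower bound.

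## 2 Preliminaries

### 2.1 Notation

The input $G=(V,E)$ is a simple graph, directed or undirected, with $n$ vertices, $m$ edges and maximum degree $d$. The motif is fixed, and constants may depend on it. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. We write $\preceq$ for the positive semi-definite order. For a string $x$ and a set $R$ of positions, $x_R$ is the restriction of $x$ to $R$.

### 2.2 Query complexity

We use the adjacency list model of [CLN23]. The degrees are known, and a *list query* returns the $j$-th entry of the list of a vertex. In a directed graph each vertex has an out-list and an in-list. The lists are in arbitrary order unless we say that they are *sorted*. A *pair query* tells whether $(u,v)\in E$.

Queries may be made in superposition, and other operations are free. Algorithms must succeed with probability at least $2/3$. Our algorithms use only list queries, whereas our lower bounds allow both kinds.

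## 3 Motif clustering

The definitions of motifs and motif cuts follow [BGL16, CLN23].

### 3.1 Graph motifs

A motif $M=(V_M,E_M,V_A)$ is a connected graph on $s$ vertices with a set $V_A$ of at least two *anchor nodes*. An *assignment* is an injection $f:V_M\to V$ that maps edges to edges. If $M$ is *structural*, $f$ must also map non-edges to non-edges. If $M$ is *functional*, there is no further condition.

A *candidate* is a pair $\iota=(X_\iota,A_\iota)$ with $A_\iota\subseteq X_\iota\subseteq V$, $|X_\iota|=s$ and $|A_\iota|=|V_A|$. It is an *instance* if it equals $(f(V_M),f(V_A))$ for some assignment $f$. We write $\mathcal I$ for the set of instances.

The *width* of a functional motif is its number of edges. The width of a structural motif is its number of edges plus twice its number of non-edges.

### 3.2 Motif cuts

For $W\subseteq V$, let $\operatorname{cut}(W)$ be the number of instances with anchor nodes in both $W$ and $\overline W$, and let $\operatorname{vol}(W)=\sum_{\iota\in\mathcal I}|A_\iota\cap W|$. The *motif conductance* and *motif ratio cut* of a partition into non-empty sets $W_1,\dots,W_k$ are
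$$\sum_i\frac{\operatorname{cut}(W_i)}{\operatorname{vol}(W_i)}\qquad\text{and}\qquad\sum_i\frac{\operatorname{cut}(W_i)}{|W_i|},$$
with $0/0=0$. In *$\alpha$-approximate motif clustering* we must output a partition whose value is at most $\alpha$ times the minimum. All our results hold for both objectives, and the lower bounds already hold for $k=2$.

### 3.3 The motif graph and its sparsifiers

Let $L_\iota$ be the $n\times n$ Laplacian of the complete graph on $A_\iota$. The *motif graph* is the weighted graph with Laplacian $\mathcal L=\sum_{\iota\in\mathcal I}L_\iota$. An *$\epsilon$-sparsifier* is a choice of weights $w_\iota\ge0$ on the instances such that

1. $(1-\epsilon)\mathcal L\preceq\sum_\iota w_\iota L_\iota\preceq(1+\epsilon)\mathcal L$, and
2. for every $W$, the instances cut by $W$ have total weight $(1\pm\epsilon)\operatorname{cut}(W)$.

By the first property, the diagonal $\mathcal D$ of $\mathcal L$ is preserved up to a factor $1\pm\epsilon$, and hence so are all volumes. A sparsifier therefore gives a $(1+O(\epsilon))$-approximate clustering for every $k$ without further queries.

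It can also be passed to a spectral method. The quotients $y^T\mathcal Ly/y^Ty$ and $y^T\mathcal Ly/y^T\mathcal Dy$ are preserved up to $1\pm O(\epsilon)$. By the Courant–Fischer theorem, so are the eigenvalues of the unnormalized and normalized Laplacians.

## 4 Results

### 4.1 Upper and lower bounds

**Quantum upper bound.** Our algorithm applies to every motif.

**Theorem 1 (Motif clustering with sublinearly many queries).** *Let $M$ be a motif of width $r$, and let $0<\epsilon\le1/2$. If $M$ is structural and has a non-edge, assume that the lists are sorted. There is a quantum algorithm that outputs an $\epsilon$-sparsifier supported on $O(\epsilon^{-2}n\log n)$ instances using*
$$\tilde O\Big(m^{\frac r{r+1}}\,(n/\epsilon^2)^{\frac1{r+1}}\Big)$$
*queries. For constant $\epsilon$ this is $\tilde O(nd^{r/(r+1)})$.*

The quantum ingredient has nothing to do with graphs. A *clause* on strings $x\in\Sigma^N$ is a set of positions together with a required symbol at each of them.

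**Theorem 2 (Listing all satisfied clauses).** *Let $\Sigma$ be a finite alphabet, and fix any family of clauses with at most $r$ positions each. Under the promise that $x\in\Sigma^N$ satisfies at most $t$ of them, where $t\ge1$, the set of satisfied clauses can be computed with $O\big(\sqrt r\,N^{r/(r+1)}t^{1/(r+1)}\big)$ quantum queries.*

The clauses may overlap arbitrarily, and no logarithmic factor is lost.

**Quantum lower bound.** An *$r$-cycle motif* is a directed cycle of length $r\ge3$, or an undirected cycle of odd length $r$, whose anchor nodes include two consecutive vertices. It may be functional or structural.

**Theorem 3 (Lower bound for cycle motifs).** *For every $r$-cycle motif there is a constant $c$ with the following property. Let $n$ be large, $\alpha\ge1$ and $(\alpha\log n)^c\le d\le n^{1/r}$. On graphs with at most $n$ vertices and maximum degree at most $d$, $\alpha$-approximate motif clustering requires at least*
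$$nd^{\frac r{r+1}}\big/(\alpha\log n)^{c}$$
*quantum queries. If the lists are promised to be sorted, it requires at least $nd^{\frac{r-1}r}/(\alpha\log n)^c$ quantum queries.*

Thus $r/(r+1)$ is the optimal exponent for motifs of width $r$, for every $r\ge3$. For structural motifs with sorted lists, the main setting of [CLN23], each motif has an exponent below one, but no exponent below one works for all motifs.

**Classical lower bound.** The quantum speedup is unconditional.

**Proposition 4.** *For every $r$-cycle motif, every $\alpha\ge1$ and all sufficiently large $d\le n$, a randomized algorithm for $\alpha$-approximate motif clustering needs $\Omega(nd)$ queries, even with sorted lists.*

**Listing subgraphs.** By Theorem 2, the copies of a fixed graph with $r$ edges can be listed with $O(m^{r/(r+1)}t^{1/(r+1)})$ queries, given an upper bound $t$ on their number. For triangles this is $O(m^{3/4}t^{1/4})$. The hard graphs of Theorem 3 contain $O(n)$ copies of the cycle, and a list of them determines the best clustering. The listing bound is therefore optimal up to logarithms for these cycles when $t=\Theta(n)$ and $m=nd$, with $d$ in the range of Theorem 3.

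### 4.2 Comparison with earlier work

**Algorithms.** The hypergraph sparsification algorithm of Liu, Gao, Ji and Ying [LGJY25], applied to the $O(nd^{s-1})$ connected candidates, gives the bound $\tilde O(nd^{(s-1)/2})$.

Jiang and Peng [JP26] list $t$ triangles at cost $\tilde O(\min\{n^{5/4}t^{7/12}+n^{7/6}t^{7/9},\ m+m^{3/4}t^{1/2},\ n^{3/2}t^{1/2}\})$. They use this to cluster and to build the motif cut sparsifiers of [KMSST22], which are reweighted subgraphs rather than weighted sets of instances. Their cost grows with $t$, and ours does not.

The case $r=1$ of Theorem 2 is repeated Grover search, and the case $t=1$ is subset finding [Amb07, CE05]. For $r=2$ the same trade-off is known for collisions of a *random* function [BCSS23, BLSS25]. Listing the marked edges of a known graph, another case with $r=2$, is studied in [JKM12, CGLPZ26].

**Lower bounds.** Sparsifying a graph requires $\tilde\Omega(\sqrt{mn})$ queries [AdW22]. Chen, Mukherjee and Yang [CMY26] show that listing $\Theta(n)$ triangles can require $n^{3/2-o(1)}$ queries. That result is incomparable with ours, which concerns sparse graphs. Recording arguments give lower bounds for finding one cycle in an edge list [GWWZ24] and one subgraph in an adjacency matrix [GZ26, CGZ26].

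**Summary.** Table 1 collects the bounds.

| Method | General bound | Triangle |
|---|---|---|
| Classical | $O(nd)$ | $\Theta(nd)$ |
| Quantum counting [CLN23] | $\tilde O(\min\{nd^{l+s/2-1},\sqrt{n^3d^{s-2}}\})$ | $\tilde O(\min\{nd^{3/2},\sqrt{n^3d}\})$ |
| Via [LGJY25] | $\tilde O(nd^{(s-1)/2})$ | $\tilde O(nd)$ |
| Theorem 1 | $\tilde O(nd^{r/(r+1)})$ | $\tilde O(nd^{3/4})$ |
| Theorem 3 (cycles, $d\le n^{1/r}$) | $\tilde\Omega(nd^{r/(r+1)})$ | $\tilde\Omega(nd^{3/4})$ |

*Table 1: Worst-case query bounds for constant accuracy. Here $l$ is the largest distance between two anchor nodes. The second and third rows are also run-times.*

## 5 Quantum motif clustering

We first prove Theorem 2, and then use it to list a short sequence of random samples of the instances.

### 5.1 Preliminaries

Let $\mathcal X\subseteq\Sigma^N$, and let $A$ be an $\mathcal X\times\mathcal X$ matrix with zero diagonal. Define $\|A\|_Q$ as the minimum of
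$$\Big(\max_x\sum_i\|u_{x,i}\|^2\cdot\max_y\sum_i\|v_{y,i}\|^2\Big)^{1/2}$$
over all vectors satisfying $A(x,y)=\sum_{i:\,x_i\ne y_i}\langle u_{x,i}|v_{y,i}\rangle$ for all $x,y$. This is the filtered $\gamma_2$ norm of [LMRŠS11]. It is a norm, and it is invariant under transposition.

**Lemma 5 (Adversary bound [LMRŠS11, Theorem 1.1 and Section 3]).** *Let $F$ be a function on $\mathcal X$ with finite range. If $A(x,y)=1$ whenever $F(x)\ne F(y)$, then $F$ can be computed with $O(\|A\|_Q)$ quantum queries.*

We also need a standard fact about sampling by effective resistances [SS11, BST19]. For completeness we prove it in Appendix A. Put $Q_\iota(y)=\max_{u,v\in A_\iota}(y_u-y_v)^2$.

**Lemma 6 (Sampling).** *Let $\Lambda\succeq\mathcal L$ be positive definite, let $0<\eta\le1/2$, and let $\beta$ be a sufficiently large constant times $\eta^{-2}\log n$. Select each $\iota\in\mathcal I$ independently with probability $q_\iota\ge\min\{1,\beta\operatorname{tr}(\Lambda^{-1}L_\iota)\}$. Put $w_\iota=1/q_\iota$ if $\iota$ is selected and $w_\iota=0$ otherwise. Then:*

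*(a) with probability at least $1-1/n$, we have $-\eta\Lambda\preceq\sum_\iota(w_\iota-1)L_\iota\preceq\eta\Lambda$;*

*(b) with probability at least $0.9$, we have $|\sum_\iota(w_\iota-1)Q_\iota(y)|\le\eta\,y^T\Lambda y$ for all $y\in\mathbb R^n$.*

### 5.2 Listing all satisfied clauses

Let $F(x)$ be the set of clauses satisfied by $x$. Adding up the learning graphs for subset finding [Bel12, Zhu12] over all clauses gives a matrix proportional to $\delta=|F(x)\triangle F(y)|$. Lemma 5 needs the indicator of $\delta>0$ instead. We obtain it from the identity $\int_0^\infty\delta e^{-\theta\delta}\,d\theta=[\delta>0]$. The factor $e^{-\theta\delta}$ is a Gram matrix, so it costs nothing. It also damps the positions that lie in many satisfied clauses, which is why overlaps do no harm.

*Proof of Theorem 2.* We may assume $t<N$, since otherwise we can read the input. Let $\mathcal X$ be the set of inputs obeying the promise, and put $p=(t/N)^{1/(r+1)}$. Define
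$$K(x,y)=(1-p)^{|\{i:\,x_i\ne y_i\}|},\qquad B_\theta(x,y)=|F(x)\setminus F(y)|\;e^{-\theta|F(x)\triangle F(y)|}\,K(x,y).$$
With $J$ the all-ones matrix, let
$$A=J-K+\int_0^\infty\big(B_\theta+B_\theta^T\big)\,d\theta .\tag{1}$$
If $F(x)\ne F(y)$, the integral equals $K(x,y)$, so $A(x,y)=1$. It remains to bound $\|A\|_Q$.

*Two families of vectors.* Let $\rho(R)=p^{|R|}(1-p)^{N-|R|}$ for $R\subseteq[N]$. For $P\subseteq[N]$ put
$$|\kappa_{x,P}\rangle=p^{-|P|}\sum_{R\supseteq P}\sqrt{\rho(R)}\;|R,x_R\rangle .$$
Then $\|\kappa_{x,P}\|^2=p^{-|P|}$, and
$$\langle\kappa_{x,P}|\kappa_{y,\emptyset}\rangle=\Pr_{R\sim\rho}[x_R=y_R\mid R\supseteq P]=[x_P=y_P]\,K(x,y).\tag{2}$$

For a set $S$ of clauses, let $|\xi_\theta(S)\rangle$ be a product state with one qubit per clause of the family. The qubit is $e^{-\theta}|0\rangle+\sqrt{1-e^{-2\theta}}|1\rangle$ if the clause is in $S$, and $|0\rangle$ otherwise. These are unit vectors, and $\langle\xi_\theta(S)|\xi_\theta(S')\rangle=e^{-\theta|S\triangle S'|}$.

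*The term $J-K$.* Summing a geometric series gives
$$1-K(x,y)=\sum_{i:\,x_i\ne y_i}p\,(1-p)^{|\{j<i:\ x_j\ne y_j\}|}.$$
By (2), applied to prefixes of length $i-1$, the last factor is an inner product of unit vectors. Hence $\|J-K\|_Q\le pN$.

*The term $B_\theta$.* Let $F_i(x)$ be the set of clauses in $F(x)$ that involve position $i$, and put $a_i=|F_i(x)|$. Let $P(c,i)$ be the set of positions of the clause $c$ that are smaller than $i$. Define
$$|u_{x,i}\rangle=e^{-\theta a_i}\,|\xi_\theta(F(x)\setminus F_i(x))\rangle\otimes\sum_{c\in F_i(x)}|\kappa_{x,P(c,i)}\rangle,\qquad|v_{y,i}\rangle=|\xi_\theta(F(y))\rangle\otimes|\kappa_{y,\emptyset}\rangle .$$
Suppose that $x_i\ne y_i$. Then $y$ satisfies no clause of $F_i(x)$, so
$$|F(x)\triangle F(y)|=a_i+|(F(x)\setminus F_i(x))\triangle F(y)|.$$
Together with (2), this gives
$$\langle u_{x,i}|v_{y,i}\rangle=e^{-\theta|F(x)\triangle F(y)|}K(x,y)\sum_{c\in F_i(x)}[x_{P(c,i)}=y_{P(c,i)}].$$
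Now sum over all $i$ with $x_i\ne y_i$. A clause in $F(x)\setminus F(y)$ is counted once, at the first of its positions where $x$ and $y$ differ. A clause in $F(x)\cap F(y)$ is never counted. The sum is therefore $B_\theta(x,y)$.

Clearly $\sum_i\|v_{y,i}\|^2=N$. For the other side we use $|P(c,i)|\le r-1$ and $\sum_ia_i\le rt$. We also use $ae^{-2\theta a}\le e^{-\theta}/\theta$ for $a\ge1$. These give
$$\sum_i\|u_{x,i}\|^2\le p^{1-r}\sum_ia_i^2e^{-2\theta a_i}\le p^{1-r}\,rt\,\frac{e^{-\theta}}\theta .$$
Our choice of $p$ makes $tNp^{1-r}=(pN)^2$, so $\|B_\theta\|_Q\le\sqrt r\,pN\,e^{-\theta/2}\theta^{-1/2}$.

Since $\int_0^\infty e^{-\theta/2}\theta^{-1/2}d\theta=\sqrt{2\pi}$, the triangle inequality in (1) yields $\|A\|_Q\le(1+2\sqrt{2\pi r})\,pN$. The theorem follows from Lemma 5. ∎

### 5.3 Constructing the sparsifier

**Lemma 7.** *In the setting of Theorem 1, let $\mathcal S$ be a known set of candidates that contains at most $t$ instances. Then $\mathcal S\cap\mathcal I$ can be computed with error probability at most $1/n$ using $O(m^{r/(r+1)}t^{1/(r+1)}\log n)$ queries.*

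*Proof.* View the lists as a string of length $2m$. An edge $(u,v)$ is certified by the entry of the list of $u$ that holds $v$. If the lists are sorted, a non-edge $(u,v)$ is certified by the at most two entries next to the place where $v$ would be. Both certificates are unique once we fix an order of the pair.

For each $\iota\in\mathcal S$, consider every bijection $f:V_M\to X_\iota$ with $f(V_A)=A_\iota$. Include one clause for each possible way of certifying, as above, that $f$ is an assignment. These clauses have at most $r$ positions. At most $s!\,t$ of them are satisfied, and the satisfied ones determine $\mathcal S\cap\mathcal I$. Apply Theorem 2 $O(\log n)$ times and take the most frequent answer. ∎

As in [AdW22], we sample first and search afterwards. The sampling probabilities come from a chain of regularized Laplacians, an idea from [LMP13, KLMMS14]. Put $\eta=\epsilon/s^2$ and take $\beta$ from Lemma 6. Let $\lambda_j=2^{-j}s(2n)^s$, and let $j^*=O(\log n)$ be the first index with $\lambda_{j^*}\le n^{-2}$.

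> **Algorithm 1 (Motif sparsifier).**
> 1. Set $B_0=\lambda_0I$.
> 2. For $j=1,\dots,j^*$:
>    - Without making queries, select each candidate independently with probability $q_\iota=\min\{1,3\beta\operatorname{tr}(B_{j-1}^{-1}L_\iota)\}$.
>    - Find the selected instances using Lemma 7 with $t=12\beta n$. Give each the weight $w_\iota=1/q_\iota$.
>    - Set $B_j=\lambda_jI+\sum_\iota w_\iota L_\iota$, summing over the instances just found.
> 3. Return the weights of the last round.

*Proof of Theorem 1.* The query bound follows from Lemma 7. For correctness, put $\Lambda_j=\mathcal L+\lambda_jI$. We show by induction that, with high probability,
$$\tfrac12\Lambda_j\preceq B_j\preceq\tfrac32\Lambda_j.\tag{3}$$
This holds for $j=0$, because $\|\mathcal L\|\le\lambda_0$.

Assume (3) for $j-1$. Since $\Lambda_j\preceq\Lambda_{j-1}\preceq2\Lambda_j$, we get $\frac13\Lambda_j^{-1}\preceq B_{j-1}^{-1}\preceq2\Lambda_j^{-1}$. The left inequality shows that Lemma 6 applies with $\Lambda=\Lambda_j$. The right one gives
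$$\sum_{\iota\in\mathcal I}q_\iota\le6\beta\operatorname{tr}(\Lambda_j^{-1}\mathcal L)\le6\beta n .$$
By a Chernoff bound, the promise of Lemma 7 holds except with probability $1/n$. Lemma 6(a) then gives (3) for $j$. Altogether, with probability $0.9-o(1)$, both parts of Lemma 6 hold for the output with $\Lambda=\Lambda_{j^*}$.

It remains to remove the regularization. The non-zero eigenvalues of an $n$-vertex Laplacian with integer weights are at least $n^{-2}$. Hence $y^T\Lambda y\le2y^T\mathcal Ly$ for $y\perp\ker\mathcal L$. Every $L_\iota$ with $\iota\in\mathcal I$ vanishes on $\ker\mathcal L$, so part (a) gives the first property of a sparsifier.

For the second, let $y$ be the indicator vector of $W$, so that $Q_\iota(y)$ indicates whether $\iota$ is cut. If $\operatorname{cut}(W)=0$ there is nothing to prove. Otherwise
$$y^T\Lambda y\le\tfrac{s^2}4\operatorname{cut}(W)+\tfrac1n\le s^2\operatorname{cut}(W),$$
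and part (b) finishes the proof. ∎

## 6 Lower bounds for quantum motif clustering

We now prove Theorem 3. We show that it is hard to tell which vertices of a certain random graph lie on an $r$-cycle. We then embed this graph in a larger one whose good clusterings reveal those vertices.

### 6.1 A random layered graph

Let $c_0$ be a sufficiently large constant. Implicit constants in this section depend on $r$, but not on $c_0$. Set
$$q=\lceil9r\log_2n\rceil,\qquad\ell=2(q+4)^r,\qquad\mu=\lceil c_0\alpha\ell^r\rceil,$$
$$b=\Big\lfloor\frac d{c_0\mu\ell}\Big\rfloor,\qquad h=\mu b^r,\qquad g=\Big\lfloor\frac n{c_0\mu h}\Big\rfloor,\qquad\tau=gb^r .$$
The assumptions on $d$ ensure that $b,g\ge1$ and that $\tau\ge n/(2c_0\mu^2)\to\infty$. Up to factors $(\alpha\log n)^{O(1)}$, we have $b=d$ and $\tau=n$.

Take $g$ disjoint groups of vertices, each consisting of $r$ layers of $h$ vertices. Let $V_i$ be the union of the $i$-th layers, with indices modulo $r$. A pair $(u,v)\in V_i\times V_{i+1}$ is *admissible* if $u$ and $v$ are in the same group.

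Admissible pairs carry *variables*, which we think of as potential edges. The input is a random set $H$ that contains each variable independently with probability $p$. There are two variants.

- **Unsorted variant.** Each admissible pair carries $b$ variables, numbered $1,\dots,b$, and $p=1/h$. The $j$-th *out-cell* of $u$ consists of the variables numbered $j$ that leave $u$. Put $\Delta=b^{r/(r+1)}$.
- **Sorted variant.** Each admissible pair carries one variable, and $p=b/h$. Each layer of each group is split into $b$ equal *blocks*. The $j$-th out-cell of $u$ consists of the variables from $u$ to the $j$-th block of the next layer. Put $\Delta=b^{(r-1)/r}$.

*In-cells* are defined symmetrically. The variables of one admissible pair form a *pair cell*. In both variants, an in-cell or out-cell $\sigma$ has $p|\sigma|=1$, and a pair cell has $p|\sigma|=b/h$. A *cell query* maps a cell $\sigma$ to the whole set $H\cap\sigma$.

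A *cycle* is a set of $r$ variables forming a closed walk through $V_1,\dots,V_r$. We write $\operatorname{cyc}(D)$ for the number of cycles contained in a set $D$ of variables. There are at most $n^3$ variables, and so at most $n^{3r}$ cycles.

A random set $D$ is *spread* if $\Pr[S\subseteq D]\le(4p)^{|S|}$ for every $S$. In particular, $H$ is spread. A set $D$ is *tame* if

- every cell contains at most $\ell$ elements of $D$, and
- for every variable $e$, each vertex lies on at most $\ell$ cycles of $D\cup\{e\}$.

**Lemma 8.** *A spread set is tame with probability at least $1-n^{-7r}$. Moreover, $\tau/2\le\operatorname{cyc}(H)\le2\tau$ with probability $1-o(1)$.*

*Proof.* Let $S$ contain at most $a$ variables between any two consecutive layers. We claim that, for every vertex $v$,
$$\sum_{C\text{ through }v}(4p)^{|C\setminus S|}\le(a+4)^r.\tag{4}$$
Fix which $f$ of the $r$ edges of $C$ lie outside $S$. The other edges can be chosen in at most $a^{r-f}$ ways. If $f\ge1$, they divide the vertices of $C$ into $f$ paths, some of which may be single vertices. One of these paths contains $v$, so at most $f-1$ vertices remain undetermined. Summing over these vertices and over the $f$ remaining variables contributes at most $h^{f-1}(4b/h)^f\le4^f$. The binomial theorem gives (4).

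Let $X$ count the cycles of $D\cup\{e\}$ through $v$. Spreadness bounds $\mathbb EX^q$ by the sum of $(4p)^{|(C_1\cup\dots\cup C_q)\setminus\{e\}|}$ over all cycles $C_1,\dots,C_q$ through $v$. Summing over one cycle at a time with (4) gives $\mathbb EX^q\le(q+4)^{rq}$. In the same way, $\mathbb E|D\cap\sigma|^q\le(q+4)^q$ for every cell $\sigma$. By Markov's inequality, each of these at most $2n^4$ quantities exceeds $\ell$ with probability at most $2^{-q}$. This proves the first claim.

Finally, $\mathbb E\operatorname{cyc}(H)=gh^r(b/h)^r=\tau$. Applying (4) with $S$ a single cycle bounds the variance by $r5^r\tau$, and Chebyshev's inequality completes the proof. ∎

### 6.2 Recording cell queries

We use Zhandry's recording method [Zha19], in the form for biased bits of Hamoudi and Magniez [HM23]. As in [GWWZ24], we transfer properties of the random input to the recorded database. One difference is that a cell query reads many bits at once. We handle this by rotating continuously between the two relevant bases.

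Let $\vartheta=\arcsin\sqrt p$. For $0\le\varphi\le\vartheta$ put
$$|0_\varphi\rangle=\cos\varphi\,|0\rangle+\sin\varphi\,|1\rangle,\qquad|1_\varphi\rangle=-\sin\varphi\,|0\rangle+\cos\varphi\,|1\rangle.$$
Keep the input in a register with one qubit per variable, each initialized to $|0_\vartheta\rangle$. Defer all measurements of the algorithm. Queries are controlled by the standard basis of the input register, so measuring it in that basis gives the distribution of $H$ at all times.

The *database* $D$ is the set of ones obtained by measuring the register in the basis $|0_\vartheta\rangle,|1_\vartheta\rangle$ instead. Initially it is empty. For a function $\Phi$ of the database, write $\partial_e\Phi(D)=\Phi(D\cup\{e\})-\Phi(D)$.

**Lemma 9 (Progress per query).** *Let $0\le\Phi\le n^{3r}$, $\Phi(\emptyset)=0$ and $\gamma\ge1/n$. Suppose that*
$$p\sum_{e\in\sigma\setminus D}(\partial_e\Phi(D))^2\le\gamma^2$$
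*for every tame $D$ and every cell $\sigma$. Then after $T$ cell queries, $\mathbb E\,\Phi(D)=O(\gamma\sqrt\ell\,T)$.*

*Proof.* Let $|D\rangle_{\sigma,\varphi}$ denote the product basis that uses the angle $\varphi$ on the qubits of $\sigma$ and the angle $\vartheta$ on all others. Define
$$O_\varphi=\sum_\sigma|\sigma\rangle\langle\sigma|\otimes\sum_D\Phi(D)\,|D\rangle\langle D|_{\sigma,\varphi},$$
where the first factor acts on the register that names the queried cell.

The observable $O_\vartheta$ measures $\Phi$ of the database. It acts only on the input register, so it commutes with all gates other than queries. The observable $O_0$ commutes with queries. It therefore suffices to show that $|\langle O_\vartheta\rangle-\langle O_0\rangle|=O(\gamma\sqrt\ell)$ in every state reached by the algorithm.

Fix such a state and an angle $\varphi$. Let $\pi(\sigma,D)$ be the distribution obtained by measuring $\sigma$, and then measuring $D$ in the basis $|D\rangle_{\sigma,\varphi}$. For every angle $\varphi'\in[0,\vartheta]$,
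$$|1_{\varphi'}\rangle\langle1_{\varphi'}|\preceq2p\,|0\rangle\langle0|+2\,|1\rangle\langle1| .$$
The right side does not depend on $\sigma$ and is diagonal in the standard basis. Taking the tensor product over $e\in S$ gives $\Pr_\pi[S\subseteq D]\le(4p)^{|S|}$. Thus $D$ is spread under $\pi$, whatever the algorithm does. In particular, the database itself is spread.

The derivative of $|0_\varphi\rangle$ is $|1_\varphi\rangle$, and that of $|1_\varphi\rangle$ is $-|0_\varphi\rangle$. Hence
$$\frac{dO_\varphi}{d\varphi}=-\sum_\sigma|\sigma\rangle\langle\sigma|\otimes\sum_D\sum_{e\in\sigma\setminus D}\partial_e\Phi(D)\,\big(|D\cup\{e\}\rangle\langle D|+|D\rangle\langle D\cup\{e\}|\big)_{\sigma,\varphi}.$$
By Cauchy–Schwarz,
$$\Big|\frac{d\langle O_\varphi\rangle}{d\varphi}\Big|\le2\sum_{\sigma,D}\sum_{e\in\sigma\setminus D}|\partial_e\Phi(D)|\sqrt{\pi(\sigma,D)\,\pi(\sigma,D\cup\{e\})}\le2\Big(\mathbb E_\pi\sum_{e\in\sigma\setminus D}(\partial_e\Phi(D))^2\cdot\mathbb E_\pi|D\cap\sigma|\Big)^{1/2}.$$
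By Lemma 8, the first expectation is at most $(\gamma^2+n^{6r}n^{-7r})/p\le2\gamma^2/p$, and the second is at most $2\ell$. Integrating over an interval of length $\vartheta=O(\sqrt p)$ proves the claim. ∎

### 6.3 Cycles in the database

An algorithm can close cycles quickly by concentrating its queries around a few vertices. But the database is tame, so a few vertices carry only a few cycles. We exploit this with a potential that discounts vertices of high recorded degree. Gradual degree cut-offs of this kind were used for dual learning graphs in [BR14].

**Lemma 10.** *After $T$ cell queries, $\mathbb E\operatorname{cyc}(D)=O(\ell^{3/2}T/\Delta+1)$.*

*Proof.* Let $\deg_D(v)$ be the number of variables of $D$ incident to $v$, and put
$$\Phi(D)=\sum_{\text{cycles }C\subseteq D}\ \prod_{v\text{ on }C}\max\{0,\,1-\deg_D(v)/\Delta\}.$$
Let $D$ be tame and $e\notin D$. Adding $e$ lowers the total weight of the existing cycles by at most $2\ell/\Delta$.

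Let $P_e$ count the cycles of $D\cup\{e\}$ that contain $e$ and whose vertices all have $\deg_D<\Delta$. The new cycles have total weight at most $P_e$, and $P_e\le\ell$ by tameness. Therefore
$$p\sum_{e\in\sigma\setminus D}(\partial_e\Phi(D))^2\le\frac{4\ell^2}{\Delta^2}+\ell\,p\sum_{e\in\sigma\setminus D}P_e .$$

We claim that $p\sum_eP_e\le\ell/\Delta^2$. For a pair cell, the left side is at most $\ell b/h\le\ell/b^2$. Now let $\sigma$ be an in-cell or out-cell of $u$. Removing $e$ from a counted cycle leaves a path of $r-1$ variables of $D$ that starts at $u$, and this path determines $e\in\sigma$.

- In the unsorted variant there are at most $\Delta^{r-1}$ such paths, and $p\le b^{-r}=\Delta^{-r-1}$.
- In the sorted variant the last step must enter the block specified by $\sigma$. It therefore lies in a single cell of the preceding vertex. So there are at most $\ell\Delta^{r-2}$ paths, and $p\le b^{1-r}=\Delta^{-r}$.

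This proves the claim, and Lemma 9 gives $\mathbb E\,\Phi(D)=O(\ell^{3/2}T/\Delta)$. Applied to the function $|D|$ with $\gamma=1$, it also gives $\mathbb E|D|=O(\sqrt\ell\,T)$.

At most $4|D|/\Delta$ vertices have degree above $\Delta/2$, and each cycle avoiding them has weight at least $2^{-r}$. So for tame $D$,
$$\operatorname{cyc}(D)\le2^r\Phi(D)+4\ell|D|/\Delta .$$
Databases that are not tame contribute at most $1$ to the expectation. ∎

A clustering algorithm does not output cycles. The next lemma shows that merely indicating their locations is already hard.

**Lemma 11.** *Suppose that an algorithm makes $T$ cell queries and outputs a set $U\subseteq V_1$ of size at most $u_0$. The expected number of cycles of $H$ that meet $U$ is*
$$O\big(\ell^{3/2}T/\Delta+\ell^ru_0/\mu+1\big).$$

*Proof.* Fix a cycle $C$, and let $v$ be its vertex in $V_1$. Let $\psi_v$ be the component of the final state in which the output contains $v$. On the qubits of $C$,
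$$\langle1_\vartheta|^{\otimes C}=\sum_{S\subseteq C}(1-p)^{|S|/2}(-\sqrt p)^{r-|S|}\;\langle1|^{\otimes S}\langle0|^{\otimes(C\setminus S)}.$$
Apply this to $\psi_v$, isolate the term $S=C$, and take squared norms. We obtain
$$(1-p)^r\Pr[C\subseteq H,\ v\in U]\le2^r\Big(\Pr[C\subseteq D]+\sum_{S\subsetneq C}p^{r-|S|}\Pr[S\subseteq H,\ v\in U]\Big).$$
Now sum over $C$, noting that $p\le1/2$. Lemma 10 bounds the sum of the first terms on the right.

For the other terms, fix a tame $H$, a vertex $v\in U$, and the positions of the $f\ge1$ edges of $C$ outside $S$. Then $S$ divides the vertices of $C$ into $f$ paths, one of which contains $v$. Each other path has at most $h$ choices for its first vertex. Growing the paths from $v$ and from these vertices, each edge of $S$ has at most $b\ell$ choices in $H$. The remaining $f$ variables contribute a factor $b/h$ each. The total is at most
$$h^{f-1}(b\ell)^{r-f}(b/h)^f\le\ell^r/\mu .$$
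Summing over $v\in U$ and over the positions gives $O(\ell^ru_0/\mu)$. Inputs that are not tame contribute $O(1)$. ∎

### 6.4 From cycles to clusters

The degrees of $H$ are random, whereas our model gives the degrees to the algorithm. The following lemma, proved in Appendix B, repairs this.

**Lemma 12 (Padding).** *Every tame $H$ defines a simple directed graph $G_1$ on a fixed set of $7rgh$ vertices, which includes $V_1,\dots,V_r$, with the following properties.*

1. *Each vertex has a fixed level in $\mathbb Z_r$, the set $V_i$ has level $i$, and every edge raises the level by one.*
2. *The edges within $\bigcup_iV_i$ are the pairs that carry a variable of $H$. Every other vertex is a source or a sink.*
3. *All in-degrees and out-degrees are independent of $H$ and are at most $b\ell$.*
4. *A list or pair query to $G_1$, or to its undirected version, can be answered with $O(\ell^2)$ cell queries. In the sorted variant the lists are sorted.*

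A *chain* from $x$ to $y$ consists of a path $x=x_0\to x_1\to\dots\to x_r=y$, with each edge completed to its own directed $r$-cycle. All vertices other than $x$ and $y$ are new. Any other cycle that uses an edge of the chain must traverse the whole chain, so it has length greater than $r$.

We build the input graph $G$ from $G_1$ in three steps.

1. Replace every vertex of level $2$ by $\mu$ twins, which are consecutive in the vertex order.
2. Adding new vertices as needed, partition the vertices into two sets $K_0$ and $K_1$ of size $8r\mu gh$. The set $K_0$ contains $V_1$, and $K_1$ contains all other old vertices.
3. Fix a $3$-regular expander on each $K_i$, and add a chain for each of its edges. Let $K_i^+$ be $K_i$ together with the vertices of its chains.

New vertices come last in the order. If $M$ is undirected, we forget all directions.

The graph $G$ has $n_0=\Theta(\mu gh)=\Theta(\mu^2\tau)$ vertices and maximum degree $O(\mu b\ell)$. For large $c_0$ these are at most $n$ and $d$. Its degrees do not depend on $H$, and a query to it still costs $O(\ell^2)$ cell queries.

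Consider a copy of the cycle $M$ in $G$ that is not part of a chain. It passes through all levels in order. In the undirected case this holds because $r$ is odd, so $r$ steps of $\pm1$ sum to a multiple of $r$ only if they are all equal. The copy therefore avoids sources and sinks, and comes from a cycle of $H$. Conversely, each cycle of $H$ gives $\mu$ copies, one for each twin of its vertex in $V_2$. All copies are induced, so the functional and structural problems coincide on $G$.

**Lemma 13.** *Let $H$ be tame with $\tau/2\le\operatorname{cyc}(H)\le2\tau$. From an $\alpha$-approximate bipartition $(W,\overline W)$ of $G$ one can compute, without queries, a set $U\subseteq V_1$ of size $O(\alpha\tau)$ that meets at least $\tau/4$ cycles of $H$.*

*Proof.* Each copy of $M$ carries $O(1)$ instances, and any two consecutive vertices of the copy are anchor nodes of one of them. So $\operatorname{cut}(W)$ is within a constant factor of the number of copies that $W$ splits.

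Write $\operatorname{wt}$ for volume or cardinality, according to the objective. Every vertex has weight between $1$ and $O(\mu\ell)$, and the total weight is $O(n_0+\mu\tau)=O(n_0)$.

Start from the partition $(K_0^+,K_1^+)$, and move every vertex of $V_1$ that lies on a cycle of $H$ to the second side. The result splits only $O(\tau)$ copies, all in chains, and both sides have $\Omega(n_0)$ vertices. The optimum is thus $O(\tau/n_0)=O(\mu^{-2})$. It follows that
$$\operatorname{cut}(W)\le O(\alpha\mu^{-2})\cdot\min\{\operatorname{wt}(W),\operatorname{wt}(\overline W)\}=O(\alpha\tau).\tag{5}$$

Call a vertex of $K_i^+$ *stray* if it is not on the side that holds the majority of $K_i$, breaking ties arbitrarily. There are $O(\operatorname{cut}(W))$ stray vertices. For vertices of $K_i$ this follows from expansion, since a chain with separated endpoints contains a split copy. Every other stray vertex lies in a chain that has a split copy or a stray endpoint.

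Suppose that the majorities of $K_0$ and $K_1$ were on the same side. The other side would be non-empty and consist of stray vertices. Then $\operatorname{cut}(W)>0$, and that side would have weight $O(\mu\ell\operatorname{cut}(W))$. Now (5) would give $\mu=O(\alpha\ell)$, which is false for large $c_0$. So the majorities are on opposite sides.

Let $U$ be the set of stray vertices in $V_1$. By (5), $|U|=O(\alpha\tau)$. If a cycle of $H$ misses $U$, then each of its $\mu$ copies is split or has a stray twin. By tameness, each split copy and each stray twin is charged by at most $\ell$ cycles. So at most $O(\alpha\ell\tau/\mu)\le\tau/4$ cycles miss $U$. ∎

*Proof of Theorem 3.* Take a clustering algorithm that makes $T$ queries, and run it on $G$ using $O(\ell^2T)$ cell queries. Its behaviour when $H$ is not tame is irrelevant. Compute the set $U$ of Lemma 13, and replace it by $\emptyset$ if it exceeds the size bound $u_0=O(\alpha\tau)$.

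By Lemmas 8 and 13, with probability at least $1/2$ the set $U$ meets at least $\tau/4$ cycles. Lemma 11 gives
$$\tau/8\le O\big(\ell^{7/2}T/\Delta+\alpha\ell^r\tau/\mu+1\big).$$
For large $c_0$ and $n$, the last two terms contribute at most $\tau/16$. Hence $T=\Omega(\tau\Delta/\ell^{7/2})$. Substituting the two values of $\Delta$ proves both bounds. ∎

## 7 Conclusion

A quantum computer can cluster a graph by any fixed motif with $\tilde O(nd^{1-\delta})$ queries for some $\delta>0$. The best value of $\delta$ that is valid for all motifs of width $r\ge3$ is $1/(r+1)$.

Several questions remain. For functional cycle motifs with sorted lists, we only place the exponent between $(r-1)/r$ and $r/(r+1)$. Our matching lower bound assumes $d\le n^{1/r}$, and denser graphs may allow better algorithms. Finally, the algorithm of Theorem 2 comes from the adversary bound, and it would be interesting to know for which families of clauses it has a fast implementation.

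## A Sampling instances

*Proof of Lemma 6.* Instances with $q_\iota=1$ contribute nothing to either error, so we omit them from all sums. Put $Y_\iota=\Lambda^{-1/2}L_\iota\Lambda^{-1/2}$. Then $\sum_\iota Y_\iota\preceq I$ and $\|Y_\iota\|/q_\iota\le1/\beta$.

The matrices $(w_\iota-1)Y_\iota$ are independent and have mean zero. Their norms, and the norm of their total variance, are at most $1/\beta$. The matrix Bernstein inequality [Tro12] gives
$$\Pr\Big[\big\|\textstyle\sum_\iota(w_\iota-1)Y_\iota\big\|>a\Big]\le2n\exp\Big(-\dfrac{\beta a^2}{2+2a/3}\Big).$$
This proves (a), and also shows that $\mathbb E\|\sum_\iota w_\iota Y_\iota\|=O(1)$.

For (b) we use the Gaussian comparison argument of [BST19]. All suprema are over $y^T\Lambda y\le1$, a set that contains $0$. By symmetrization,
$$\mathbb E\sup_y\Big|\sum_\iota(w_\iota-1)Q_\iota(y)\Big|\le O(1)\cdot\mathbb E\sup_y\sum_\iota g_\iota w_\iota Q_\iota(y),$$
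where the $g_\iota$ are independent standard Gaussians.

Fix the weights. We have $(\max_ia_i-\max_ia'_i)^2\le\sum_i(a_i-a'_i)^2$. So the Sudakov–Fernique inequality lets us replace $g_\iota Q_\iota(y)$ by $\sum_{\{u,v\}\subseteq A_\iota}g_{\iota uv}(y_u-y_v)^2$, with independent Gaussians $g_{\iota uv}$. The new supremum is at most $\|\sum g_{\iota uv}w_\iota Y_{uv}\|$, where $Y_{uv}=\Lambda^{-1/2}(e_u-e_v)(e_u-e_v)^T\Lambda^{-1/2}$.

Since $\|w_\iota Y_{uv}\|\le1/\beta$, the bound for matrix Gaussian series [Tro12] shows that this norm has expectation at most
$$\Big(2\ln(2n)\,\big\|\textstyle\sum w_\iota^2Y_{uv}^2\big\|\Big)^{1/2}\le\Big(\dfrac{2\ln(2n)}\beta\,\big\|\textstyle\sum_\iota w_\iota Y_\iota\big\|\Big)^{1/2}.$$
Averaging over the weights gives $O(\sqrt{\log n/\beta})\le\eta/10$. Markov's inequality proves (b). ∎

## B Padding the adjacency lists

*Proof of Lemma 12.* We first describe a gadget. Let $P$ and $Q$ be copies of $\mathbb Z_a$ in which every vertex has slots $1,\dots,\kappa$, where $2\kappa\le a$. Suppose that we have a simple bipartite graph directed from $P$ to $Q$, in which every edge occupies its own slot at each end.

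Add six more copies of $\mathbb Z_a$: the sources $Q',Y_P,Y_Q$ and the sinks $P',Z_P,Z_Q$. Write $u'$ for the copy of $u$ in $P'$ or $Q'$. Then add the following edges.

- For every edge $u\to v$ from $P$ to $Q$, add $v'\to u'$.
- For slot $i$ of $u\in P$, let $y=u+i\in Y_P$ and $z=u+2i\in Z_P$. If the slot is occupied, add $y\to z$. Otherwise add $u\to z$ and $y\to u'$.
- For slot $i$ of $v\in Q$, let $y=v+i\in Y_Q$ and $z=v+2i\in Z_Q$. If the slot is occupied, add $y\to z$. Otherwise add $y\to v$ and $v'\to z$.

The result is a simple $\kappa$-regular bipartite graph with no new edges from $P$ to $Q$. The $i$-th neighbour of any vertex is determined by the content of one known slot. Adjacency of two vertices is determined by at most one slot or one pair in $P\times Q$.

*Unsorted variant.* Apply the gadget to every two consecutive layers of a group, with $a=h$ and $\kappa=b\ell$. Slot $(j,i)\in[b]\times[\ell]$ of a vertex holds the $i$-th variable of $H$ in its $j$-th out-cell or in-cell. The slot is left empty if there is no such variable, or if $H$ contains a lower-numbered variable of the same pair. For tame $H$, every pair carrying a variable of $H$ then occupies exactly one slot at each end. Reading a slot takes $O(1)$ cell queries.

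*Sorted variant.* Apply the gadget to every two blocks $P,Q$ in consecutive layers of a group, with $a=h/b$ and $\kappa=\ell$. The slots of a vertex hold the variables of $H$ in the relevant cell. All gadgets with the same $P$ share their three sets of sources, and all gadgets with the same $Q$ share their three sets of sinks.

Order the vertices so that each block, together with its six auxiliary sets, is an interval. In each interval, a given vertex has either $0$ or $\ell$ neighbours, and which of the two is known in advance. An entry of a sorted list is therefore found by reading $\ell$ slots. Pair queries are answered by binary search.

In both variants each layer of a group gains $6h$ auxiliary vertices. Give sources the level of $P$ and sinks the level of $Q$. All four properties follow. ∎

## C The classical lower bound

*Proof of Proposition 4.* Let $b$ be a small constant fraction of $d$, and take $2g=\Theta(n/d)$ groups of vertices. Each group has vertices $u_i,y_i,v_i,z_i$ for $i\in[b]$, and a directed path of $r-2$ *hubs*. Every $v_i$ points to the first hub, and the last hub points to every $u_i$.

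Each group has a hidden bit for every $(i,j)\in[b]^2$. If the bit is $1$, add $u_i\to v_j$ and $y_i\to z_j$. If it is $0$, add $u_i\to z_j$ and $y_i\to v_j$. The degrees do not depend on the bits. Place $u_i$ next to $y_i$, and $v_j$ next to $z_j$, in the vertex order. Then every pair query and every entry of a sorted list depends on at most one bit. By the level argument of Section 6.4, the copies of $M$ correspond to the bits equal to $1$.

Consider three sets of vertices: all hubs, the other vertices of the first $g$ groups, and the other vertices of the last $g$ groups. Connect each set by a path of chains.

If exactly one bit is $1$, the motif graph has exactly two components. This is the only bipartition of value $0$, so an $\alpha$-approximation must output it. It reveals which half of the $2gb^2=\Theta(nd)$ bits contains the $1$, and deciding this takes $\Omega(nd)$ randomized queries. ∎
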